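# The Price of Dropping the Line Search in the Fletcher–Reeves and Dai–Yuan Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the unrestarted Fletcher–Reeves (FR) and Dai–Yuan (DY) methods can be made by the choice of nonnegative steplengths. The objective is convex with an $L$-Lipschitz gradient, a minimizer lies within distance $R$ of the starting point, and the dimension is unrestricted. Put $K=LR^2/\varepsilon$. The worst-case number of iterations needed for accuracy $\varepsilon$ in the function value, counting zero steps, is as follows. (1) Without line search, the FR method needs $\Omega(K^{3/2}/\ln K)$ iterations under every deterministic steplength formula, and an explicit formula attains $O(K^{3/2}\ln^3K)$. (2) With a suitable line search, $O(K\ln K)$ FR iterations suffice. (3) The DY method, keeping its direction when its denominator vanishes, attains $O(K)$ with an explicit formula. (4) On one fixed function, both methods need $\Omega(K)$ iterations for every sequence of nonnegative steplengths.

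**Keywords** convex optimization; conjugate gradient method; line search; steplength formula; worst-case complexity

**MR(2010) Subject Classification** 90C25; 90C30; 90C60; 65K05

## 1. Introduction

Conjugate gradient methods solve the unconstrained problem
$$\min_x f(x)\tag{1.1}$$
by the iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.2}$$
where $g_k=\nabla f(x_k)$. We consider two classical parameters [1, 2]:
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\quad\text{(Fletcher–Reeves)},\tag{1.3}$$
$$\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}\quad\text{(Dai–Yuan)}.\tag{1.4}$$

A line search for $\alpha_k$ costs extra evaluations, and several authors have replaced it by a formula. Sun and Zhang [3] used $\alpha_k=-\delta g_k^Td_k/(d_k^TQ_kd_k)$ with positive definite matrices $Q_k$. Chen and Chen [4] proposed
$$\alpha_k=-\frac{\delta g_k^Td_k}{\|g_k\|^2+\|d_k\|^2}\tag{1.5}$$
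and raised the question of which other forms such a formula can take. Related results appear in [5, 6]. These papers concern global convergence. They do not determine whether some formula can be as efficient as a line search.

Worst-case results for the classical methods have mostly assumed exact minimization. Limitations of this kind go back to Nemirovsky and Yudin [7]. Das Gupta, Freund, Sun and Taylor [8] obtained a non-asymptotic bound for the FR method with exact line search on strongly convex functions. They also computed examples, over a few iterations, where it is no better than steepest descent, and they left inexact searches open. Lower bounds for exact subspace methods are proved in [9], and optimal rates are obtained in [10] by switching to accelerated gradient steps.

On the other hand, the choice of steps can change the order of convergence. With $K=LR^2/\varepsilon$, steepest descent with suitable positive steplengths needs only $O(K^{0.79})$ iterations [11]. The heavy-ball method with randomized parameters needs $O(K^{2/3})$ for the expected error [12]. It is therefore natural to ask what the best steplengths achieve in (1.2). For convex functions with Lipschitz gradients and nonnegative steplengths, we obtain the following optimal worst-case iteration counts.

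| | Best deterministic formula | Best rule, line search allowed |
|---|---|---|
| FR | $\Omega(K^{3/2}/\ln K)$ and $O(K^{3/2}\ln^3K)$ | $\Omega(K)$ and $O(K\ln K)$ |
| DY | $\Theta(K)$ | $\Theta(K)$ |

The main result is the exponent $3/2$. In this setting, dropping the line search costs the FR method a factor $\sqrt K$, up to logarithms, whereas it costs the DY method only a constant. The last column shows that neither method can match well-tuned steepest descent. The lower bounds assume no descent condition and no decrease of $f$. We know of no earlier matching bounds over all steplength rules for these methods.

Several ingredients have earlier sources. The lower bounds use the resisting oracle and the chain function of [7], smoothed in the spirit of [13]. They also use a conserved angular momentum, which extends Powell's observation [14] that the FR method with exact line search keeps a bad angle on a circular quadratic. The upper bounds use an auxiliary point on the search ray, as is customary for momentum methods (see, e.g., [12]). We place it according to the optimality gap, as in Polyak's step [15].

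## 2. Analysis of worst-case complexity

**Assumption 2.1** The function $f$ is convex on a Euclidean space, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x_1-x^*\|\le R$.

We write
$$e_k=f(x_k)-f(x^*),\qquad N_\varepsilon=\inf\{k:e_k\le\varepsilon\},\qquad K=LR^2/\varepsilon .$$
Throughout, $K$ exceeds a sufficiently large absolute constant, and $c,C$ denote positive absolute constants. We use the standard inequalities $e_1\le LR^2/2$ and $\|g_k\|^2\le2Le_k$. A method stops if $g_k=0$.

**Definition 2.2** A *steplength formula* is any deterministic map that gives $\alpha_k\ge0$ from $L,R,\varepsilon$ and the history $(x_i,f(x_i),g_i)_{i\le k}$.

**Remark 2.3** All steplengths below are nonnegative, and a zero step counts as an iteration. If the denominator of (1.4) vanishes, we set $d_k=d_{k-1}$, which is the limiting direction. The lower bounds remain true if this event is regarded as a failure instead.

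We now present three rules. The formula for the FR method is
$$\alpha_k=\frac{\gamma}{\|d_k\|}\Big(-\frac{g_k^Td_k}{\|g_k\|^2}-m\Big)_+,\qquad \gamma=\frac{\varepsilon}{60LR\ln K},\qquad m=900\sqrt K\ln^2K,\tag{2.1}$$
where $a_+=\max\{a,0\}$, and $\alpha_k=0$ if $d_k=0$.

The line search for the FR method uses $\bar m=2+\lceil6\ln K\rceil$. It takes $\alpha_k=\|g_k\|^2/(4\bar mL\|d_k\|^2)$ for $k<\bar m$. For $k\ge\bar m$ it accepts any $\alpha_k>0$ with
$$\Big|\frac{g_{k+1}^Td_k}{\|g_k\|^2}+\bar m-1\Big|\le\frac14.\tag{2.2}$$

The formula for the DY method, with a prescribed horizon $N$, is
$$\alpha_k=-\frac{k}{8NL}\,\frac{g_k^Td_k}{\|d_k\|^2}\qquad(k<N).\tag{2.3}$$

**Lemma 2.4** *Under Assumption 2.1, both methods can be written as*
$$p_0=0,\qquad p_k=p_{k-1}-\omega_kg_k,\qquad x_{k+1}=x_k+t_kp_k,\qquad \omega_k,t_k\ge0,\tag{2.4}$$
*with $\omega_1=\|g_1\|^{-2}$. Put $r_k=-g_k^Tp_k$. For the FR method, $\omega_k=\|g_k\|^{-2}$, $r_1=1$, and*
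$$r_{k+1}=1-g_{k+1}^Tp_k\le r_k+1,\qquad e_{k+1}-e_k\le-(r_{k+1}-1)t_k.\tag{2.5}$$
*For the DY method, $r_k=1$ and*
$$\|p_k\|^2\le\|p_{k-1}\|^2+\|g_k\|^{-2}.\tag{2.6}$$

**Proof** For the FR method take $p_k=d_k/\|g_k\|^2$. Both inequalities in (2.5) follow from convexity.

For the DY method, suppose inductively that $g_{k-1}^Td_{k-1}<0$. The denominator of (1.4) is nonnegative by convexity. If it is positive, then $g_k^Td_k=\beta_kg_{k-1}^Td_{k-1}$. If it is zero, then $g_k^Td_k=g_{k-1}^Td_{k-1}$. Hence $g_k^Td_k<0$, and $p_k=d_k/(-g_k^Td_k)$ satisfies (2.4), with $\omega_k=1/(-g_k^Td_k)$ or $\omega_k=0$, respectively. Finally,
$$\|p_{k-1}\|^2=\|p_k\|^2-2\omega_k+\omega_k^2\|g_k\|^2\ge\|p_k\|^2-\|g_k\|^{-2}.\qquad\square$$

All three upper bounds rest on the next lemma.

**Lemma 2.5** *Suppose that Assumption 2.1 and (2.4) hold. For $M>0$ define*
$$\Delta_i=Mt_i+e_{i+1}-e_i,\qquad \rho_k=R+\frac1M\sum_{i<k}\Delta_i\|p_i\|.$$
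*If $r_i\le M$ for all $i\le k$, then $\Delta_i\ge0$ for $i\le k$, and*
$$e_k\|p_k\|\le2M\rho_k,\qquad \rho_{k+1}\le\rho_k\Big(1+\frac{2\Delta_k}{e_k}\Big),\tag{2.7}$$
$$G_k:=\frac2{M^2}\sum_{i\le k}\omega_ie_i^2(M-r_i)\le\rho_k^2.\tag{2.8}$$

**Proof** Convexity gives $\Delta_i\ge(M-r_i)t_i\ge0$. Put
$$\theta_i=e_i/M,\qquad w_i=x_i+\theta_ip_i,\qquad \bar w_i=x_i+\theta_ip_{i-1}=w_i+\theta_i\omega_ig_i.$$
Since $g_i^T(w_i-x^*)\ge e_i-\theta_ir_i=\theta_i(M-r_i)$, we have
$$\|w_i-x^*\|^2+2\omega_i\theta_i^2(M-r_i)\le\|\bar w_i-x^*\|^2.\tag{2.9}$$

We claim that $\|x_i-x^*\|\le\rho_i$ and $\|w_i-x^*\|^2+G_i\le\rho_i^2$ for $i\le k$. For $i=1$ this follows from (2.9) and $\bar w_1=x_1$. Suppose it holds for some $i<k$. The vector $\bar w_{i+1}-w_i=\Delta_ip_i/M$ has norm $\rho_{i+1}-\rho_i$, so
$$\|\bar w_{i+1}-x^*\|^2+G_i\le\rho_{i+1}^2.$$
The point $x_{i+1}$ lies on the segment from $x_i$ to $\bar w_{i+1}$. Together with (2.9), this proves the claim for $i+1$.

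The claim gives (2.8) and $\theta_k\|p_k\|=\|w_k-x_k\|\le2\rho_k$, from which (2.7) follows. □

We next describe the functions used in the lower bounds. For a finite list $a=(a_i)$, define the smoothed maximum
$$\operatorname{sm}(a)=\max\Big\{\mu^Ta-\tfrac12\|\mu\|^2:\ \mu\ge0,\ \textstyle\sum_i\mu_i=1\Big\}.$$
It is convex and nondecreasing, and $\max_ia_i-\frac12\le\operatorname{sm}(a)\le\max_ia_i$. Its gradient is the maximizer $\mu$, which is the projection of $a$ onto the simplex. Thus $\mu$ is $1$-Lipschitz in $a$, and $\mu_i=(a_i-\lambda)_+$ for a scalar $\lambda$.

We call $\mu_i$ the *weight* of entry $i$, and call the entry *active* if $\mu_i>0$. An entry that is at least $1$ below another is inactive. Deleting an inactive entry changes neither the value nor the other weights.

Let $n$ be a large integer. The variables are $\xi=(\xi^{(1)},\xi^{(2)})\in\Re^2$, $y\in\Re^n$, a scalar $z$, and possibly two more scalars. Define
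$$\phi(\xi)=\sqrt{1+\|\xi\|^2}-1,\qquad \psi(y)=\frac1n\operatorname{sm}\big((-2i-\sqrt n\,y^{(i)})_{i=1}^n\big),$$
$$P=\phi+\psi,\qquad Q=2\phi-5.$$
Note that $\|\xi\|-1\le\phi\le\|\xi\|$, and that $\nabla\psi=-\nu/\sqrt n$, where $\nu$ is the weight vector inside $\psi$.

A *test problem* consists of a function $f=\operatorname{sm}(P,Q,F_1,F_2,\dots)$ with at most six pieces $F_i$, and a starting point with $y=0$, subject to three conditions:

- Each $F_i$ is affine, or is $\phi$ plus an affine function, and does not involve $y$.
- The affine part of $F_i$ has gradient of norm at most $31$, $\xi$-gradient of norm at most $1/10$, and $z$-derivative at most $-1/(2n)$.
- Some point within distance $60n$ of $x_1$ has $\xi=0$, $y=6\sqrt n\,(1,\dots,1)$ and all $F_i\le-6$.

We call $F_i$ *regular* if its affine part does not involve $\xi$, and either $F_i$ contains $\phi$ or its $z$-derivative is $-1$.

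Let $\xi_k$ and $\pi_k$ be the $\xi$-parts of $x_k$ and $p_k$. With $a\wedge b=a^{(1)}b^{(2)}-a^{(2)}b^{(1)}$, the *angular momentum* is $J_k=\xi_k\wedge\pi_k$, with $J_0=0$. By (2.4),
$$\xi_k\wedge\pi_{k-1}=J_{k-1},\qquad J_k=J_{k-1}-\omega_k\,\xi_k\wedge\nabla_\xi f(x_k).\tag{2.10}$$
Whatever the steplengths, only pieces with a linear term in $\xi$ can change $J_k$.

**Lemma 2.6** *A test problem satisfies Assumption 2.1 with $R=60n$ and an absolute constant $L=L_0$. Along any sequence (2.4), the following statements hold.*

*(a) The coordinates $z$ and $y^{(i)}$ are nondecreasing, $P\le\phi$, and $\max\{P,Q\}\le2\|\xi\|$. If $P$ is active, then $1+\|\xi\|^2<49$.*

*(b) If $y^{(n)}=0$ at $x_k$, then $e_k>1$. In particular, $e_k\le1$ requires $P$ to have been active at an earlier iterate.*

*(c) If $e_k>1$, then $\|g_k\|\ge1/(8n)$. If in addition $Q$ has weight greater than $1/2$, then $\|g_k\|\ge1/2$.*

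**Proof** There are at most eight pieces. They are convex, and their gradients are bounded and Lipschitz with absolute constants. Hence $f$ is convex and $\nabla f$ is $L_0$-Lipschitz. Also $f\ge Q-\frac12\ge-\frac{11}2$. Equality holds at the point in the third condition, where only $Q$ is active.

(a) The derivatives of $f$ in $z$ and $y^{(i)}$ are nonpositive, which gives the monotonicity. Thus $y\ge0$ and $\psi\le0$. If $P$ is active, then $\phi\ge P>2\phi-6$, so $\phi<6$.

(b) If $y^{(n)}=0$, then $\psi\ge-5/2$ and $f\ge-3$. Only $P$ involves $y$.

(c) Suppose $Q$ has weight at most $1/2$. Then either $P$ has weight at least $1/4$ and $\|\nabla_yf\|\ge1/(4n)$, or the $F_i$ have total weight at least $1/4$ and $|\partial_zf|\ge1/(8n)$. If $Q$ has weight greater than $1/2$, it is the largest piece, so $1<e_k\le2\phi+\frac12$. Then $\|\nabla\phi\|>3/5$, and the derivative of $f$ along $\xi/\|\xi\|$ is at least $3/5-1/10$. □

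**Remark 2.7** Both methods are invariant under rescaling of $f$ and $x$, up to a rescaling of the steplengths. Given $L,R,\varepsilon$, take $n=\lfloor\sqrt{K/L_0}/60\rfloor$ and replace a test function $f(x)$ by $\varepsilon f(x\sqrt{L/(L_0\varepsilon)})$. The rescaled problem satisfies Assumption 2.1. It is therefore enough to prove lower bounds for test problems with $\varepsilon=1$, where $n$ has order $\sqrt K$.

The next lemma shows that each of the $n$ links of the chain $\psi$ costs, on average, a number of FR iterations proportional to the angular momentum.

**Lemma 2.8** *Apply the FR method to a test problem, and suppose that $N_1<\infty$. Let $k_1$ be the first iteration at which $P$ is active. Suppose that every $F_i$ active at an iteration $k_1\le k<N_1$ is regular, and that $J_{k_1}\ge J_*$, where $1\le J_*\le n^2$. Then $N_1\ge cnJ_*$.*

**Proof** We may assume $N_1\le n^3$. Lemma 2.6(c) then gives $\|p_k\|\le8n^4$ for $k<N_1$.

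Let $k_1\le k<N_1$. By (2.10), $J_k$ has a constant value $J\ge J_*$. Either the pieces containing $\phi$ have total weight at least $1/2$, or $\partial_zf\le-1/2$. In both cases $\|g_k\|\ge\frac12\|\nabla\phi(\xi_k)\|$, and so
$$\|\pi_k-\pi_{k-1}\|\le\frac1{\|g_k\|}\le\frac{2\sqrt{1+\|\xi_k\|^2}}{\|\xi_k\|}.\tag{2.11}$$
Put $\sigma_k=\nabla\phi(\xi_k)^T\pi_k$. Convexity of $\phi$ gives $\nabla\phi(\xi_{k+1})^T\pi_k\ge\sigma_k$. Hence, by (2.11),
$$\sigma_{k+1}\ge\sigma_k-2\qquad(k_1\le k<N_1-1).\tag{2.12}$$

Let $k_i$ be the first iteration at which $\partial f/\partial y^{(i)}\ne0$. Lemma 2.6(b) gives $k_n<N_1$. At iteration $k_{i+1}$ we have $y^{(i+1)}=0$ and $\nu_{i+1}>0$, which forces $\sqrt n\,y^{(i)}>1$. Thus $k_1<\dots<k_n$, and $k_1$ agrees with its earlier definition.

Fix $i<n$ and write $a=k_i$, $b=k_{i+1}$ and $l=b-a$. By (2.4), the inequality $\sqrt n\,y^{(i)}>1$ at $x_b$ implies
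$$1<\sum_{j\in I}\omega_j(t_j+\dots+t_{b-1}),\tag{2.13}$$
where $I$ is the set of $j\in[a,b)$ at which $P$ is active. With $c_0=10^{-5}$, we claim that
$$l\le c_0J\quad\Longrightarrow\quad\sigma_b\ge2\max\{J,\sigma_a\}.\tag{2.14}$$

Assume $l\le c_0J$. Lemma 2.6(a) gives $\|\xi_a\|,\|\xi_b\|<7$, so $\|\pi_a\|\ge J/7$. For $a<j\le b$, as long as $\|\pi_{j-1}\|\le2\|\pi_a\|$, (2.10) and (2.11) give
$$\|\pi_j-\pi_{j-1}\|\le2+2\|\pi_{j-1}\|/J\le18\|\pi_a\|/J.$$
By induction, $\|\pi_j-\pi_a\|\le\|\pi_a\|/4$ for $a\le j\le b$. The component of $\pi_j$ along $\pi_a$ is therefore at least $\frac35\|\pi_j\|$. So the polygon $\xi_a,\dots,\xi_b$ has length at most $\frac53\cdot14<24$, and $\|\xi_j\|<19$ on it.

Put $v_j=\xi_j^T\pi_j$. By (2.11), $v_{j+1}\ge v_j+t_j\|\pi_j\|^2-40$ for $a\le j<b$. Consequently
$$\|\pi_j\|^2(t_j+\dots+t_{b-1})\le3(v_b-v_j+40l),\qquad v_j\ge v_a-J/2.$$
For $j\in I$, (2.11) and Lemma 2.6(a) give
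$$\omega_j\le\frac{196}{\|\xi_j\|^2}=\frac{196\|\pi_j\|^2}{J^2+v_j^2}.$$
Let $V=\max\{J,v_a\}$. Then $J^2+v_j^2\ge V^2/4$ and $(|v_j|+40l)/(J^2+v_j^2)\le1/J$. Substituting in (2.13), we obtain
$$1<600\,l\Big(\frac1J+\frac{4(v_b)_+}{V^2}\Big)\le600c_0+2400c_0\frac{(v_b)_+}V.$$
Thus $v_b\ge14V$ and $\sigma_b\ge v_b/7\ge2V$. Since $\sigma_a\le(v_a)_+$, this proves (2.14).

Now put $\lambda_i=\log_2\max\{1,\sigma_{k_i}/J\}$. If $l\le c_0J$, then $\lambda_{i+1}\ge\lambda_i+1$ by (2.14). Otherwise $\lambda_{i+1}\ge\lambda_i-3l/J$ by (2.12). In both cases
$$\lambda_{i+1}-\lambda_i\ge1-(3+c_0^{-1})\,l/J.$$
Summing over $i$ gives $n-1-(3+c_0^{-1})N_1/J\le\lambda_n\le\log_2(8n^4)$. Hence $N_1\ge cnJ$ for large $n$. □

We now prove the three upper bounds and then the two lower bounds.

**Theorem 2.9** *Under Assumption 2.1, the FR method with formula (2.1) satisfies $N_\varepsilon\le CK^{3/2}\ln^3K$.*

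**Proof** Put $\ell=\ln K$, $q=30\sqrt K\ell$ and $M=m+2q$. Then $m=30q\ell$, and
$$\frac{2q+1}M\le\frac1{10\ell},\qquad\frac{m-1}M\ge\frac9{10}.$$
Let $j_k=(r_k-m)_+$. Step $k$ has length $t_k\|p_k\|=\gamma j_k$. Let $S_k$ be the total length of the first $k$ steps.

Call a maximal interval of indices with $j_k>0$ a *run*. We have $j_1=0$, and $j_{k+1}\le j_k+1$ by (2.5). If $k$ belongs to a run, the steps of that run up to $k$ therefore have total length at least
$$\gamma\sum_{i\ge0}(j_k-i)_+\ge\gamma j_k^2/2.$$
Define $E_k=L\gamma^2j_k^2/2$ if $k$ ends a run, and $E_k=0$ otherwise. It follows that
$$j_k^2\le2S_k/\gamma,\qquad\sum_{i\le k}E_i\le L\gamma S_k.\tag{2.15}$$
Moreover,
$$e_{k+1}-e_k\le-(m-1)t_k+E_k.\tag{2.16}$$
This is trivial for a zero step. At the end of a run it follows from $r_k>m$ and the Lipschitz condition. Elsewhere in a run it follows from $r_{k+1}>m$ and (2.5).

We show by induction that $r_k\le m+q$ and $\rho_k\le2R$ for $k<N_\varepsilon$. This holds for $k=1$. Suppose it holds up to $k$, and $k+1<N_\varepsilon$. By (2.7), $e_i\|p_i\|\le4MR$ for $i\le k$. Then (2.15) and (2.16) give
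$$-\ell\le\ln\frac{e_{k+1}}{e_1}\le\sum_{i\le k}\frac{e_{i+1}-e_i}{e_i}\le-\Big(\frac{m-1}{4MR}-\frac{L\gamma}\varepsilon\Big)S_k\le-\frac{S_k}{5R}.$$
Thus $S_k\le5R\ell$ and $j_k^2\le600K\ell^2$, so $r_{k+1}\le m+j_k+1\le m+q$. Also $\Delta_i\le(2q+1)t_i+E_i$ by (2.16), and hence
$$\rho_{k+1}-R\le\Big(\frac{2q+1}M+\frac{4RL\gamma}\varepsilon\Big)S_k\le5R\Big(\frac1{10}+\frac1{15}\Big)<R.$$
This completes the induction.

Finally, $\omega_i\ge1/(2Le_i)$, so each $i<N_\varepsilon$ contributes at least $\varepsilon q/(LM^2)$ to (2.8). Therefore $N_\varepsilon-1\le4KM^2/q\le CK^{3/2}\ell^3$. □

**Theorem 2.10** *Under Assumption 2.1, the FR method with the line search (2.2) is well defined, has positive steplengths, and satisfies $N_\varepsilon\le CK\ln K$. These iterations can be carried out with at most $CK\ln^2K$ gradient evaluations.*

**Proof** Take $M=\bar m+1$. The function $\Lambda(t)=(\nabla f(x_k+tp_k)-g_k)^Tp_k$ is nondecreasing and $L\|p_k\|^2$-Lipschitz, and $r_{k+1}=r_k+1-\Lambda(t_k)$.

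For $k<\bar m$ we have $t_k=1/(4\bar mL\|p_k\|^2)$, so $0\le\Lambda(t_k)\le1/(4\bar m)$. Thus $r_k$ increases from $1$ to $r_{\bar m}\in[\bar m-\frac14,\bar m]$, and $e_k$ decreases by (2.5). Since $\|p_k\|\ge1/\|g_k\|$ and $\|g_k\|\le LR$, each of these steps has length at most $R/(4\bar m)$. As $\Delta_k\le Mt_k$, we get $\rho_{\bar m}\le5R/4$.

For $k\ge\bar m$, condition (2.2) says that $|r_{k+1}-\bar m|\le\frac14$. Inductively, it requires $\Lambda(t_k)$ to lie in a subinterval of $[\frac12,\frac32]$ of length $\frac12$. Since $f$ is bounded below, $\lim_{t\to\infty}\Lambda(t)\ge r_k>\frac32$. The acceptable $t_k$ therefore form an interval whose length and left endpoint are both at least $\tau_k=1/(2L\|p_k\|^2)$.

For an acceptable step, (2.5) gives $e_k-e_{k+1}\ge(\bar m-2)t_k$. Hence $\Delta_k\le3t_k\le3(e_k-e_{k+1})/(\bar m-2)$. By (2.7) and the inequality $1-a\le\ln(1/a)$,
$$\rho_k\le\tfrac54R\,(e_{\bar m}/e_k)^{6/(\bar m-2)}<4R\qquad(\bar m\le k<N_\varepsilon).$$
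It follows that $\tau_k\ge e_k^2/(128M^2LR^2)$. While $e_{k+1}>\varepsilon$, we therefore have
$$\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{\bar m-2}{128M^2LR^2},$$
which gives the iteration bound.

Every acceptable $t_k$ is at most $e_k$, and $e_k/\tau_k\le128M^2K$. Doubling from $\tau_k$, followed by bisection, finds one with $O(\ln K)$ gradient evaluations. □

**Theorem 2.11** *Under Assumption 2.1 and the convention of Remark 2.3, the DY method with formula (2.3) either stops at a minimizer or satisfies $e_N\le768LR^2/N$. In particular, $N=\lceil768K\rceil$ gives $N_\varepsilon\le N$.*

**Proof** Take $M=1$ and $\vartheta_k=k/(8N)$, so that $t_k=\vartheta_k/(L\|p_k\|^2)$. The Lipschitz condition gives $\Delta_k\le\vartheta_kt_k/2$, and hence $e_k-e_{k+1}\ge t_k/2$. Assume $e_N>0$ and put $\rho=\rho_N$. By (2.7),
$$\rho_{k+1}\le\rho_k\Big(\frac{e_k}{e_{k+1}}\Big)^{k/(4N)},\qquad\frac1{e_{k+1}}-\frac1{e_k}\ge\frac k{64NL\rho^2}.$$
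The second inequality and $e_1\le LR^2/2$ give $e_k\le256NL\rho^2/k^2$ for $k\le N$. In particular, $X:=L\rho^2/(Ne_N)\ge1/256$.

Multiplying the first inequalities and using $N!\ge(N/3)^N$, we get
$$(\rho/R)^4\le\prod_{k=1}^N(e_k/e_N)^{1/N}\le9\cdot256X.$$
Therefore $Ne_N/(LR^2)=(\rho/R)^2/X\le48/\sqrt X\le768$. □

**Theorem 2.12** *Given $L,R,\varepsilon$, there is one problem satisfying Assumption 2.1, in dimension $O(\sqrt K)$, on which both the FR and the DY method have $N_\varepsilon\ge cK$ for every sequence of nonnegative steplengths.*

**Proof** Let $f=\operatorname{sm}(P,Q,B,B')$, where
$$B=5n-2z-\xi^{(2)}/10,\qquad B'=4n-z,$$
and start from $z=0$, $\xi=(n,0)$, $y=0$. This is a test problem; take $z=4n+6$ in the third condition. We may assume $N_1<\infty$. Only $B$ is active at $x_1$, so $J_1\ge n/50$.

Let $k'$ be the first iteration at which $P$ or $Q$ is active. Up to and including $x_{k'}$, we have $\xi^{(1)}=n$ and $0\le\xi^{(2)}\le z/20$. By (2.10), $J_k$ does not decrease during these iterations. At $x_{k'}$, Lemma 2.6(a) gives $2n+z/10>4n-z-1$. Hence $z\ge3n/2+1$ from then on.

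If $B$ were active at such a point, then $B>B'-1$ would give $\|\xi\|>5n$. This implies $Q-B\ge1.9\|\xi\|-2n-7>1$, a contradiction. So only $P$, $Q$ and the regular piece $B'$ can be active from iteration $k'$ on, and $J_k\ge n/50$ throughout.

For the FR method, Lemma 2.8 gives $N_1\ge cn^2$.

For the DY method, let $k_1<N_1$ be the first iteration at which $P$ is active. Then $\|\xi_{k_1}\|<7$, so $\|p_{k_1-1}\|\ge n/350$ by (2.10). For $k<k_1$, either $\partial_zf\le-1/2$ or $Q$ has weight greater than $1/2$. In both cases $\|g_k\|\ge1/2$. Now (2.6) gives $4k_1\ge(n/350)^2$. Remark 2.7 completes the proof. □

The main theorem exploits a dilemma. On a nearly flat slope, a formula must either take many short steps, which inflates $p_k$, or take a long step without knowing what lies ahead. In either case two oblique walls produce angular momentum of order $n^2/\ln n$, in place of the order $n$ above.

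**Theorem 2.13** *Given $L,R,\varepsilon$ and any steplength formula in the sense of Definition 2.2, there is a problem satisfying Assumption 2.1, in dimension $O(\sqrt K)$, on which the FR method has*
$$N_\varepsilon\ge cK^{3/2}/\ln K.$$

**Proof** We use the variables $(s,u,z,\xi,y)$ and the constants $\kappa=10^{-5}$ and $\eta=10^{-8}$. We construct test functions $f_1,f_2,f_3$ in turn. If $N_1=\infty$ for one of them, we are done. We may thus assume, by Lemma 2.6(b), that $P$ eventually becomes active on each.

*Step 1: the flat slope.* Apply the formula to the linear function $-(s+z)/n$. The $s$- and $z$-components of $p_k$ equal $kn/2$, and the others vanish. Let $h_k$ be the increase of $z$ in step $k$. Let $k'$ be the first $k$ with $k(1+h_k)\ge n/\ln n$. Then $k'\le n$ and
$$\sum_{k<k'}h_k\le\frac n{\ln n}\sum_{k<k'}\frac1k\le2n.$$
Put $h=h_{k'}$, $H=1+h/100$ and $\Pi=k'n/2$, so that
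$$H\Pi\ge n^2/(200\ln n).\tag{2.17}$$

From now on, coordinates are measured from $x_{k'}$. We also suppress the additive constant that makes $\operatorname{sm}(A)$, with $A$ as below, equal to the linear function just used. Define
$$A=20-\frac{s+z}n,\qquad A'=\phi+18-\frac{s+z/2}n,$$
$$B_1=3s-u-2z-\eta\xi^{(1)},\qquad B_2=2s+30u-2z-\eta\xi^{(2)}-22(H+2),$$
$$B_i'=B_i+\eta\xi^{(i)}-\eta^2H_i+z-\zeta_i-1\qquad(i=1,2).\tag{2.18}$$
The constants $H_i,\zeta_i\ge0$ are chosen later. Let $f_1=\operatorname{sm}(P,Q,A,A',B_1,B_2)$. Adding the piece $B_1'$ gives $f_2$, and adding $B_2'$ as well gives $f_3$.

These are test problems; take $s=u=0$ and $z=50n$ in the third condition. The pieces $A',B_1',B_2'$ are regular. At $x_1,\dots,x_{k'}$ we have $s=z\le0$ and all other coordinates vanish, so only $A$ is active. The formula therefore produces the same points $x_1,\dots,x_{k'+1}$ on all three functions.

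The negative gradient of every piece lies in the cone
$$-3z\le s\le2z,\qquad-30z\le u\le z.\tag{2.19}$$
By (2.4), so does every iterate from $x_{k'}$ on.

*Step 2: the affine regime.* Traverse the polygon $x_{k'},x_{k'+1},\dots$ with velocity $p_k$ on its $k$th segment. As long as $P,Q,A'$ have not been active, the position is
$$(s,u,z)=T(1,0,1)+X_1(-3,1,2)+Y_1(-3,1,1)+X_2(-2,-30,2)+Y_2(-2,-30,1),$$
$$\xi=\eta(X_1,X_2),\qquad y=0.\tag{2.20}$$
Here $T,X_i,Y_i$ start at zero and are continuous and nondecreasing. On segment $k$, the rate of $X_i$ is $\sum_{j\le k}\omega_j\mu_{B_i}(x_j)$, where $\mu_{B_i}$ is the weight of $B_i$. The rate of $Y_i$ is the same sum for $B_i'$. The rate of $T$ is at least $\Pi$, and $T\ge h$ at every iterate after $x_{k'}$.

Put $U_i=X_i+Y_i$. Substitution gives
$$B_1=T-(14+\eta^2)X_1-12Y_1+20X_2+22Y_2,$$
$$B_2=20X_1+22Y_1-(908+\eta^2)X_2-906Y_2-22(H+2).$$
We claim that at a point (2.20) with
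$$T\ge h,\qquad U_2\le2\kappa z+2,\tag{2.21}$$
we have
$$\max\{A,B_1,B_2\}\ge1+\max\{0,P,Q,A'\}.\tag{2.22}$$

Note first that $\|\xi\|\le\eta z/2$. If $z\le10^4$, then $A\ge19$, $\max\{P,Q\}\le1$, and $A'-A=\phi-2+z/(2n)\le-1$ for large $n$. If $z>10^4$, we use $22(H+2)\le66+0.22T$ and $z\le T+2U_1+2U_2$ to get
$$B_1+B_2\ge0.78T+5U_1-900U_2-66\ge\tfrac34z-902U_2-66\ge z/2.$$
The right side of (2.22) is then at most $19+\eta z+3z/n<z/4$. This proves the claim.

Thus, under (2.21), the pieces $P,Q,A'$ are inactive, and (2.20) remains valid on the next segment. Since $B_2\le22(U_1-H-2)$, (2.22) also shows that, under (2.21),
$$B_2\text{ is inactive if }U_1\le H+2.\tag{2.23}$$

*Step 3: the first wall.* Apply the formula to $f_1$. By induction and Step 2, only $A$ and $B_1$ are active while $X_1\le H$. Since $P$ eventually becomes active, the polygon has a first point with $X_1=H$. Let $\zeta_1$ be its $z$-coordinate, and put $H_1=H$.

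Up to that point, $B_1'\le B_1-1$ by (2.18). The polygon for $f_2$ therefore agrees with that for $f_1$ up to that point. Afterwards, while (2.20) holds, we have $X_1\ge H$ and $z-\zeta_1\ge U_1-H$. Hence $B_1'-B_1\ge U_1-H-1$, and
$$B_1\text{ is inactive and }\xi^{(1)}\ge\eta H\text{ if }U_1\ge H+2.\tag{2.24}$$

*Step 4: the second wall.* Apply the formula to $f_2$. Let $k''$ be the first $k$ with
$$\sum_{j\le k}\omega_j\mu_{B_2}(x_j)\ge\kappa\Pi.$$
Up to and including $x_{k''}$, comparison of rates gives $U_2=X_2\le\kappa T\le\kappa z$. So (2.20) and (2.21) hold inductively at these iterates after $x_{k'}$. In particular $k''$ exists, since otherwise $P$ would never be active.

Let $\zeta_2$ and $H_2$ be the values of $z$ and $X_2$ at $x_{k''}$. Then $2\le\zeta_1\le\zeta_2$ and $H_1,H_2\le\zeta_2$. At $x_1,\dots,x_{k''}$ we have $B_2'\le B_2-1$, so the iterations on $f_3$ and $f_2$ agree through $k''$.

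*Step 5: angular momentum is created.* Apply the formula to $f_3$, and put $\bar z=(1+\kappa)\zeta_2+2$. At iterates after $x_{k''}$ with $z\le\bar z$, we have inductively
$$U_2\le\kappa\zeta_2+(z-\zeta_2)\le2\kappa z+2.$$
So (2.20)–(2.24) remain valid at these iterates.

By (2.23) and (2.24), during the whole period $z\le\bar z$ the piece $B_1$ is active only while $\xi^{(2)}=0$. It then contributes nothing to (2.10). The piece $B_2$ is active only when $\xi^{(1)}\ge\eta H$, and it then adds at least $\eta^2H\omega_k\mu_{B_2}(x_k)$ to $J_k$. By (2.17), from iteration $k''$ to the end of this period,
$$J_k\ge\eta^2\kappa H\Pi\ge J_*:=\frac{\eta^2\kappa n^2}{200\ln n}.\tag{2.25}$$

*Step 6: it cannot be removed.* Recall that $z$ never decreases. Suppose $B_i$ is active at an iterate with $z>\bar z$. Then $B_i'<B_i+1$. Since $z\ge4$, (2.18) gives
$$\eta\|\xi\|>z-2-(1+\eta^2)\zeta_2\ge(z-2)\frac{\kappa-\eta^2}{1+\kappa}\ge\frac{\kappa z}3.$$
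Thus $\|\xi\|\ge100z$. By (2.19), $B_i\le34z+\eta\|\xi\|$, whereas $Q\ge2\|\xi\|-7$. Hence $Q>B_i+1$, a contradiction. So $B_1$ and $B_2$ are never active again, and (2.25) persists.

Finally, let $k_1$ be the first iteration at which $P$ is active. There $z>\bar z$, by Steps 4 and 5. Also $z>6n$, because otherwise (2.19) gives $A'\ge\phi+3\ge P+3$. For $z>6n$ we have $A'\ge A+1$. From iteration $k_1$ on, therefore, only $P$, $Q$ and the regular pieces $A',B_1',B_2'$ can be active.

For large $n$ we have $1\le J_*\le n^2$. Lemma 2.8 gives $N_1\ge cnJ_*$, which has order $n^3/\ln n$. Remark 2.7 completes the proof. □

**Remark 2.14** The function in Theorem 2.13 can be taken to have bounded level sets, as assumed in [3, 4]. Add half the squared distance to a ball that contains a minimizer and the iterates counted by the lower bound. This raises $L_0$ by $1$ and leaves those iterates unchanged.

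The theorem covers (1.5) with $0<\delta\le1/L$. Indeed, that formula gives $r_{k+1}\ge1+(1-\delta L)r_k\ge1$ by induction, so its steplengths are positive.

## 3. Final remarks

On smooth convex functions, with nonnegative steplengths, a deterministic formula can replace the line search in the DY method at no loss of order. For the FR method no such formula exists: the best exponent of $K$ rises from $1$ to $3/2$. A formula with positive steplengths uses one new gradient per iteration. For such formulas, Theorems 2.10 and 2.13 also separate the numbers of gradient evaluations, even when every trial point of the line search is counted.

Several questions remain. The FR bounds leave logarithmic gaps. Theorem 2.13 does not cover randomized formulas, although Theorem 2.12 does, and neither covers negative steplengths or restarts. The constants have not been optimized, and (2.1), which takes zero steps, serves to identify the exponent and is not proposed for computation. We have also not addressed the question at the end of [4] about the Hestenes–Stiefel method. It would be of interest to find the corresponding optimal exponents for that method and for the Polak–Ribière–Polyak method, where (2.4) can fail.
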